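# Reliability under dominance: a short derivation by leaving one observation out

Claude

*Autonomous unpublished manuscript*

**Abstract** Campi (2023) gave two lower bounds on the reliability of procedures that select an optimal set model from $N$ observations. The first applies when the number of dominant observations is bounded in advance. The second, stated for large populations, applies when a model is rejected if it has more than $c$ dominant observations, and its derivation is a long asymptotic count. This article obtains both bounds from one three-line lemma, for procedures whose optimum is unique or whose ties are broken by a fixed order. The key fact is that, among any $N+1$ observations, at most $c+1$ can be left out and then missed by an accepted model. Hence the reliability with rejection is at least $1-(c+1)/(N+1)$ in every finite population with more than $N$ members, and this implies Campi's second bound. A separate short argument shows that his large-population bound holds even when ties are broken arbitrarily.

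**Keywords** Inductive methods · Dominance · Model rejection · Leave-one-out

## 1 Introduction

A model built from a sample is useful only if it also describes cases that the sample does not contain. Campi (2023) relates this ability to *dominance*: often a few observations are enough to rebuild the model, and the others act as its confirmation. His two main results answer the following questions.

- How reliable is a procedure that never needs more than $c$ dominant observations?
- How reliable is a procedure that may need many, if its model is used only when $c$ turn out to suffice?

The first answer, his Proposition 1, rests on the classical leave-one-out argument; see Vapnik and Chervonenkis (1974), Gärtner and Welzl (2001), and Calafiore and Campi (2005). We recover it along the way and claim nothing new about it. The work lies in the second answer, his Proposition 2. Its derivation counts samples at each level of reliability, sums the counts with a binomial identity, estimates a crossover index asymptotically, and lets the population grow to infinity.

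We show that leaving one observation out settles the second question too. Among the leave-one-out models that are accepted and wrong, take the one with the largest value of the criterion. Its dominant observations must include the observations missed by all the others. This one step replaces the whole asymptotic count.

In earlier work, the natural route to such a result is to bound the distribution of the risk and then integrate. The union bound over sub-samples of Littlestone and Warmuth (1986) and Floyd and Warmuth (1995) is the basis of Campi's derivation. Finer bounds on the distribution are given by Campi and Garatti (2023), with an elementary proof by Paccagnan and Tirlea (2026).

The closest work is Calafiore (2026). For independent observations and "ordered" rules, which include the optimization procedures considered here, his Theorem 1 bounds the probability that the complexity is at most $c$ and the risk exceeds $u$ by $\sum_{j=0}^{c}\binom Nj u^j(1-u)^{N-j}$. Integration over $u\in(0,1)$ gives $(c+1)/(N+1)$. He obtains that theorem as a limit of a finite-population result in an appendix, whose proof we have not examined. We therefore claim no priority for the constant $(c+1)/(N+1)$ or for the role of ordering. Our lemma also has a precedent: it is a form of the observation on "enforced" constraints that Matoušek, Sharir and Welzl (1996) use to analyze a linear programming algorithm.

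The contribution here is the direct derivation of Campi's second bound from that observation. It needs no bound on the distribution of the risk, no integral and no limit, and it uses none of the results just cited.

Sections 2 and 3 set out the framework and state the two bounds. Section 4 discusses exchangeable observations and ties. The derivations are in Sect. 5, where Sects. 5.1–5.3 contain the entire main argument.

## 2 Complexity and reliability

All notions in this section are those of Campi (2023).

### 2.1 Set models and the procedure

The population has $Q$ members, each described by a list of attributes. A *model* is a set of such lists, and $x\in M$ means that the attributes of member $x$ lie in $M$. A *sample* is a set of members; two members with equal attributes still count as two. We fix a sample size $N<Q$, a class $\mathcal M$ of models, and a criterion $J$ on $\mathcal M$.

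**Procedure $P$.** Given a sample $S$, return the model $P(S)$ that minimizes $J(M)$ over all $M\in\mathcal M$ with $S\subseteq M$. ∗

For this to define $P(S)$, the program must have exactly one solution for each sample, including the empty one. We assume so everywhere except in Sects. 4.2 and 5.4. The criterion may take values in any totally ordered set. Thus ties broken by a fixed order on $\mathcal M$ are covered: append that order to $J$ as a secondary criterion.

### 2.2 Complexity

**Definition 1** (*Complexity*) A *dominant set* of a sample $S$ is a smallest $H\subseteq S$ with $P(H)=P(S)$. It need not be unique. Its size is written $c(P,S)$, and $c(P)$ is the supremum of $c(P,S)$ over all possible samples. ∗

### 2.3 Reliability

**Definition 2** (*Reliability*) For $|S|=N$, the reliability of the model $P(S)$ is the fraction of unobserved members that it contains:

$$R(P(S))=\frac{\#(\text{members in }P(S))-N}{Q-N}.$$

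The reliability $R(P)$ of the procedure is the average of $R(P(S))$ over all samples of size $N$. ∗

**Proposition 1** *For Procedure $P$ and every population with $Q>N$,*

$$R(P)\ \ge\ 1-\frac{c(P)}{N+1}.$$

The derivation is in Sect. 5.2.

## 3 Reliability with model rejection

Fix an integer $c$ with $0\le c<N$, and accept $P(S)$ only if $c(P,S)\le c$. A rejected model makes no prediction and hence no error. Accordingly, Campi defines

$$R_c(P)=\binom QN^{-1}\Bigg[\sum_{S:\ c(P,S)\le c}R(P(S))\ +\sum_{S:\ c(P,S)>c}1\Bigg],$$

where both sums run over samples of size $N$.

**Proposition 2** *For Procedure $P$ and every population with $Q>N$,*

$$R_c(P)\ \ge\ 1-\frac{c+1}{N+1}\ \ge\ \binom Nc^{-\frac1{N-c}}\cdot\frac{N-c}{N-c+1}.\tag{1}$$

The derivation is in Sect. 5.3.

The last expression in (1) is the bound that Campi proves in the limit $Q\to\infty$. The middle expression is strictly larger whenever $c\ge1$. For $N=99$ and $c=3$, it equals $96\%$, against about $87.4\%$.

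Campi shows by example that $R_c(P)$ can fall below $1-c/(N+1)$, so that checking simplicity afterwards is not as good as knowing it beforehand. By (1), the difference costs at most one extra dominant observation. This cost can be incurred in full.

**Example 1** (*The first inequality in (1) is attained*) Take the population $\Omega=\{1,\dots,N+1\}$. The models are the sets $\Omega\setminus\{i\}$, with criterion value $i$, and $\Omega$ itself, with value $N+2$. The sample $\Omega\setminus\{i\}$ returns the model $\Omega\setminus\{i\}$, whose reliability is zero. A sub-sample returns the same model exactly when it contains $1,\dots,i-1$, so the complexity is $i-1$. Thus $c+1$ of the $N+1$ samples are accepted, and $R_c(P)=1-(c+1)/(N+1)$. ∗

## 4 Discussion

### 4.1 Exchangeable observations

The count behind Proposition 2 holds for every list of $N+1$ observations, so it is not tied to finite populations. Let $x_1,\dots,x_{N+1}$ be exchangeable, and let $E_i$ be the event, assumed measurable, that the model built without $x_i$ is accepted and misses $x_i$. These events are equally likely, and by Sect. 5.3 at most $c+1$ of them occur together. Hence $\mathbb P(E_{N+1})\le(c+1)/(N+1)$. This bounds the joint probability of acceptance and error, not the probability of error given acceptance.

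### 4.2 Ties

Some convention on ties is necessary, already for Proposition 1.

**Example 2** (*Arbitrary ties*) Let the population be $\Omega=\mathbb Z/3\mathbb Z$, and let $J$ be constant. Put $P(\{i\})=P(\{i,i+1\})=\{i,i+1\}$ and $P(\emptyset)=P(\Omega)=\Omega$. Then $c(P)=1$, yet for $N=2$ we have $R(P)=R_1(P)=0$. ∗

One might replace the fixed order by the weaker requirement that $H\subseteq T\subseteq G$ and $P(H)=P(G)$ imply $P(T)=P(G)$. This is the property of the procedure that Campi's derivations use. Proposition 1 survives the change, as noted in Sect. 5.2. His large-population bound survives even with no requirement on ties, so it holds however the word "procedure" is read.

**Proposition 3** *Let $P$ be any map from samples to models with $S\subseteq P(S)$ for all $S$. For $0\le c<N<Q$,*

$$R_c(P)\ \ge\ \binom Nc^{-\frac1{N-c}}\cdot\frac{N-c}{N-c+1}-\frac NQ .$$

The derivation is in Sect. 5.4. Propositions 1 and 2 do not depend on it.

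## 5 Derivation of the results

### 5.1 Symbols and a lemma

Let $G$ be a set of $N+1$ members. For $y\in G$, write $G-y$ for $G\setminus\{y\}$ and put $M_y=P(G-y)$. Define

$$F(G)=\{y\in G:\ y\notin M_y\},\qquad F_c(G)=\{y\in F(G):\ c(P,G-y)\le c\}.$$

Draw $G$ uniformly at random, and then $y$ uniformly from $G$. Then $G-y$ is a uniform sample of size $N$ and, given this sample, $y$ is uniform among the unobserved members. By the definitions of $R(P)$ and $R_c(P)$,

$$1-R(P)=\frac{\mathbb E\,|F(G)|}{N+1},\qquad 1-R_c(P)=\frac{\mathbb E\,|F_c(G)|}{N+1}.\tag{2}$$

**Lemma 1** *Let $H$ be a dominant set of $T\subseteq G$. If $y\in T\cap F(G)$ and $J(M_y)\le J(P(T))$, then $y\in H$.*

*Proof* Suppose $y\notin H$. Then $H\subseteq G-y\subseteq M_y$, and $J(M_y)\le J(P(T))=J(P(H))$. So $M_y$ solves the program for $H$, and uniqueness gives $M_y=P(H)=P(T)$. But $P(T)$ contains $y$ and $M_y$ does not. □

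### 5.2 Derivation of Proposition 1

For every $y\in G$, the model $P(G)$ contains $G-y$, so $J(M_y)\le J(P(G))$. By Lemma 1 with $T=G$, a dominant set $H$ of $G$ contains $F(G)$. Hence $|F(G)|\le c(P)$, and (2) gives the result. □

Under the weaker requirement of Sect. 4.2, the inclusion $F(G)\subseteq H$ is immediate, because $y\notin H$ gives $M_y=P(G)\ni y$.

### 5.3 Derivation of Proposition 2

If $F_c(G)$ is not empty, choose $x\in F_c(G)$ for which $J(M_x)$ is largest. By Lemma 1 with $T=G-x$, a dominant set of $G-x$ contains every other element of $F_c(G)$. That dominant set has at most $c$ elements, because $x\in F_c(G)$. Therefore

$$|F_c(G)|\le c+1,$$

and (2) gives the first inequality in (1).

For the second, put $m=N-c$. Then

$$\binom Nc=\prod_{j=1}^{m}\Big(1+\frac cj\Big)\ \ge\ \Big(1+\frac c{m+1}\Big)^{m}=\Big(\frac{N+1}{m+1}\Big)^{m},$$

with strict inequality if $c\ge1$. Hence

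$$\binom Nc^{-1/m}\frac m{m+1}\ \le\ \frac m{N+1}=1-\frac{c+1}{N+1}.\qquad\square$$

### 5.4 Derivation of Proposition 3

Here we use the union bound of Littlestone and Warmuth (1986). Put $m=N-c$ and $t=\binom Nc^{-1/m}\le1$, and write $a_+=\max(a,0)$. Let $\rho(S)$ be the fraction of the population that lies in $P(S)$. For a uniform sample $S$ of size $N$, we have $R(P(S))\ge\rho(S)-N/Q$, and therefore

$$R_c(P)\ge t-\frac NQ-D,\qquad D=\mathbb E\big[1(c(P,S)\le c)\,(t-\rho(S))_+\big].$$

It suffices to show that $D\le t/(m+1)$.

If $S$ is accepted, some $H$ with $|H|\le c$ satisfies $H\subseteq S\subseteq P(H)$ and $\rho(S)=\rho(H)$. A fixed $H$ of size $j$ lies in $S$ with probability $\binom Nj/\binom Qj$. Given this, the other $N-j$ members of $S$ are drawn without replacement from outside $H$. Since $H\subseteq P(H)$, they all lie in $P(H)$ with probability at most $\rho(H)^{N-j}$. Summing over $H$ gives

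$$D\le\sum_{j=0}^c\binom Nj\max_{0\le r\le t}r^{N-j}(t-r)\ \le\ \frac t{2(m+1)}\sum_{j=0}^c a_j,\qquad a_j=\binom Nj t^{N-j}.$$

In the last step we used that, for $n=N-j\ge m$, the maximum equals $\frac{t^{n+1}}{n+1}(1+1/n)^{-n}$, and that $(1+1/n)^n\ge2$.

The arithmetic–geometric mean inequality gives $m!\le((m+1)/2)^m$. Thus $t^{-m}=\binom Nc\ge c^m/m!\ge(2c/(m+1))^m$. For $1\le j\le c$, it follows that

$$\frac{a_{j-1}}{a_j}=\frac{jt}{N-j+1}\le\frac{ct}{m+1}\le\frac12 .$$

Since $a_c=1$, we obtain $\sum_j a_j\le2$, and so $D\le t/(m+1)$. □
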